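# Joint Sampling Distributions of Rolling-Window Optimal Portfolios and Their Backtests in Large Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal portfolios are usually re-estimated on a moving window and judged by a backtest, whereas their known sampling distributions refer to a single sample. We derive the joint distribution across windows for independent normal returns, when the ratio of the dimension $p$ to the window length $n$ tends to $c\in(0,1)$. The consistent estimators of the efficient frontier and of finitely many portfolio weights converge to a Gaussian random field. Two estimates from windows of sizes $n_1$ and $n_2$ with $m$ common observations have, asymptotically, the covariance of one estimate from $n_1n_2/m$ observations. For a backtest of length proportional to $n$, we find the joint normal limit of the realized mean and variance of every smooth portfolio rule on the sample frontier. For the global minimum variance portfolio, the asymptotic variance of the realized variance exceeds its textbook value by an explicit factor. This factor is free of unknown parameters and is unbounded as $c\to1$. Autocorrelation-robust standard errors with $o(\sqrt n)$ lags miss it, and we give corrected intervals and tests.

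## 1 Introduction

Let $\mu$ and $\Sigma$ be the mean vector and covariance matrix of the returns on $p$ assets, and put $Q=\Sigma^{-1}-\Sigma^{-1}\mathbf 1\mathbf 1^\top\Sigma^{-1}/\mathbf 1^\top\Sigma^{-1}\mathbf 1$. Mean-variance analysis uses these parameters through five quantities:
$$V=\frac1{\mathbf 1^\top\Sigma^{-1}\mathbf 1},\quad w_{GMV}=V\Sigma^{-1}\mathbf 1,\quad R=\mu^\top w_{GMV},\quad s=\mu^\top Q\mu,\quad v=\frac{Q\mu}{s}.$$
The first three describe the global minimum variance (GMV) portfolio, and $s$ is the slope parameter of the efficient frontier. Efficient portfolios have the form $w_g=w_{GMV}+g(R,V,s)v$. For example, $g=s/\gamma$ gives the expected utility (EU) portfolio.

Bodnar, Dette, Parolya and Thorsén (2022), henceforth BDPT, obtained the exact and the high-dimensional joint distribution of the five estimated quantities, computed from one sample. In practice they are recomputed whenever the estimation window moves, and the resulting strategy is assessed by its realized returns (DeMiguel, Garlappi and Uppal, 2009; Ledoit and Wolf, 2011). What is the distribution of the whole path of estimates, and of the backtest that it generates?

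Single-sample results also appear in Okhrin and Schmid (2006), Kan, Wang and Zheng (2024) and, for $p>n$, Hong, Li and Pan (2026). Bodnar, Parolya and Thorsén (2023) give first-order limits for GMV portfolios from disjoint and nested samples. Linear spectral statistics of overlapping and sequential covariance matrices are treated by Dumitriu and Paquette (2018) and Dörnemann and Dette (2024). In forecast evaluation, West and McCracken (1998) keep the dimension fixed, and Giacomini and White (2006) keep the window length fixed. Calhoun (2016) allows proportional dimension with one fixed estimation sample. We know of no limit distribution for a rolling backtest with $p/n\to c>0$.

We answer both parts of the question for independent normal returns and $0<c<1$. First, the covariance matrix of BDPT, read as a function of $c$, determines the dependence between all windows (Theorem 3.1). Second, for backtests of length proportional to $n$, the realized mean and variance of every smooth rule on the sample frontier are asymptotically normal with an explicit covariance (Theorem 3.2). The usual standard errors converge to the values for independent data (Theorem 3.3), and these can be far too small. With $c=0.9$ and a backtest five windows long, the usual 95% interval for the out-of-sample variance of the GMV portfolio has limiting coverage 75%.

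We use the regression form of portfolio weights (Britten-Jones, 1999) and the orthogonality of recursive residuals (Brown, Durbin and Evans, 1975). The limit in Lemma A.1 is known from the study of subsampled least squares (LeJeune, Javadi and Baraniuk, 2020; Du, Patil and Kuchibhotla, 2023). We prove the uniform version that we need.

Section 2 gives an exact representation, Section 3 contains the limit theorems and their use for inference, and Section 4 summarizes. Proofs are in the appendix.

## 2 Exact joint sampling distribution over several windows

Let $x_t$, $t\in\mathbb Z$, be independent $N_p(\mu,\Sigma)$ vectors with $\Sigma$ positive definite. A $k\times p$ matrix $L$, $k\ge0$, selects the weights of interest. Put $M=(\mathbf 1,\mu,L^\top)$, assumed of rank $k+2<p$, and $H=M^\top\Sigma^{-1}M$. Then $V$, $R$, $s$, $Lw_{GMV}$ and $Lv$ are rational functions of $H$.

A *window* is a finite set $I$ of more than $p$ dates. Hats denote plug-in estimators based on its sample mean and unbiased sample covariance matrix. Let $E_{22}$ have a one in position $(2,2)$ and zeros elsewhere. The consistent estimators of BDPT, in the version of their corrigendum, result from replacing $H$ by
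$$\hat H_{I;c}=(1-p/|I|)\hat H_I-(p/|I|)E_{22}.$$
They carry the subscript $c$.

Choose $\Lambda$ with $\Lambda\Sigma\Lambda^\top=\mathbf I$ and $\Lambda M=\binom U0$, where $U$ is upper triangular with positive diagonal. Then $U^\top U=H$, $U_{11}=V^{-1/2}$, $U_{12}=RV^{-1/2}$ and $U_{22}=\sqrt s$. Put $\xi_t=\Lambda(x_t-\mu)$ and $q=p-k-2$, and split
$$z_t=\binom1{\xi_t}=\binom{y_t}{\nu_t},\qquad y_t\in\mathbb R^{k+3},\quad\nu_t\in\mathbb R^q .$$
The coordinates of $y_t$ are numbered from $0$, with unit vectors $e_0,e_1,\dots$. Let $D$ be $U$ with the row $-(0,1,0,\dots,0)$ placed on top, and let $u=\sqrt s\,e_2-e_0$.

Let $Y$ have rows $y_t^\top$, and let $\delta_t$ be the unit vector of date $t$. Let $P_I$ be the orthogonal projection onto the vectors $a$ supported on $I$ with $\sum a_i\nu_i=0$. Its rank is $|I|-q$. With $S_I=\sum_{i\in I}\nu_i\nu_i^\top$ and $t\notin I$, define
$$K_I=\frac{Y^\top P_IY}{|I|-q},\qquad a_{I,t}=\delta_t-\sum_{i\in I}(\nu_t^\top S_I^{-1}\nu_i)\delta_i,\qquad d_{I,t}=Y^\top a_{I,t}.$$

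**Theorem 2.1.** *The following hold simultaneously for all windows $I$ and dates $t\notin I$, where $F=K_I^{-1}$.*

*(i)* $\displaystyle\frac{\hat H_I}{|I|-1}+\frac{E_{22}}{|I|}=\frac{D^\top FD}{|I|-q}$.

*(ii) For any $\alpha$, the portfolio $\hat w=\hat w_{GMV}+\alpha\frac{|I|-q}{|I|-1}\hat Q\hat\mu$ has the return*
$$\hat w^\top x_t=R+\sqrt s\,e_2^\top\phi+\phi^\top(d_{I,t}-e_0),\qquad\phi=\sqrt V\frac{Fe_1}{F_{11}}+\alpha\Big(F-\frac{Fe_1e_1^\top F}{F_{11}}\Big)u .$$

*(iii) The joint distribution of all $K_I$, $y_td_{I,t}^\top$, $d_{I,t}d_{I,t}^\top$ and $y_ty_t^\top$ is free of $\mu$ and $\Sigma$. It does not change if the column of ones in $Y$ is replaced by independent symmetric signs.*

By (iii), the building blocks are quadratic forms in independent standardized variables, and the matrices of these forms depend only on the $\nu_t$.

## 3 High-dimensional asymptotic distributions

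We impose the following condition throughout.

**(A1)** As $n\to\infty$, the number $k$ is fixed, $p/n\to c\in(0,1)$, and $H$ converges to a positive definite matrix.

In limit distributions, $H$, $V$, $R$ and $s$ denote the limiting values.

### 3.1 Estimated weights and characteristics

Let $\Psi$ be a vector-valued function that is continuously differentiable near the limit of $H$, and let $\dot\Psi_i$ be the symmetric gradient of its $i$th component. Examples are the five quantities and $Lw_g$ for continuously differentiable $g$. Define
$$\Omega(x)_{il}=2\operatorname{tr}(\dot\Psi_iH\dot\Psi_lH)+4(\dot\Psi_iH\dot\Psi_l)_{22}+2x(\dot\Psi_i)_{22}(\dot\Psi_l)_{22}.$$
To a real interval $I=[a,a+\ell]$ we attach the window $I_n=\{\lfloor na\rfloor+1,\dots,\lfloor na\rfloor+\lfloor n\ell\rfloor\}$. For real intervals, $|I|$ denotes length.

**Theorem 3.1.** *Assume (A1), and let $(a,\ell)$ range over a compact rectangle on which $\ell>c$. Then $\sqrt n\{\Psi(\hat H_{I_n;c})-\Psi(H)\}$ converges weakly, in the supremum norm, to a continuous centred Gaussian field $X$ with*
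$$\operatorname{Cov}(X_I,X_J)=\frac{\Omega(c/N)}{N-c},\qquad N=\frac{|I||J|}{|I\cap J|}.$$
*Disjoint windows give independent limits.*

For $I=J=[0,1]$, the theorem says that $\Omega(c)$ is the asymptotic covariance matrix under the normalization $\sqrt{n-p}$. This is the matrix in the corrected Theorem 4.4 of BDPT. In general, the covariance of two estimates is their formula at the sample size $n_1n_2/m$.

**Corollary 3.1.** *Assume in addition that $\Psi$ does not depend on $H_{22}$, as is the case for $V$, $R$ and the GMV and EU weights. Along windows of length $n$, the limit is stationary, and its autocorrelation at a lag of $hn$ dates is*
$$\frac{(1-c)(1-h)}{1-c+ch},\qquad 0\le h\le1 .$$

The correlation falls to one half at $h=(1-c)/(2-c)$. For $c=0.9$, this happens when 9% of the observations have been replaced.

### 3.2 Realized mean and variance

The backtest runs over $t=1,\dots,T$, with $T/n\to\tau\in(0,\infty)$. At date $t$ the investor uses the window
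$$W_t=\{t-n-\ell_t,\dots,t-1-\ell_t\},\qquad 0\le\ell_t\le\bar\ell_n=o(n).$$
The deterministic delays $\ell_t$ allow, for instance, monthly rebalancing with daily data. From $W_t$ the investor computes
$$\hat w_t=\hat w_{GMV}+f_n(\hat R,\hat V_c,\hat s_c)(1-p/n)\hat Q\hat\mu .$$

**(A2)** The functions $f_n$ converge in $C^1$ to a function $f$ on a neighbourhood of the limit of $(R,V,s)$.

The consistent estimator of $w_g$ corresponds to $f_n=g/s$. The plug-in estimator corresponds to
$$f_n=\frac{g\big(R,(1-c_n)V,(s+c_n)/(1-c_n)\big)}{s+c_n},\qquad c_n=p/n .$$
Put $r_t=\hat w_t^\top x_t$, $\bar r=T^{-1}\sum r_t$ and $\hat\sigma^2=T^{-1}\sum(r_t-\bar r)^2$. The centring constants are
$$\mu_n^*=R+sf_n,\qquad\sigma_n^2=\frac{V+f_n^2(s+c_n)}{1-c_n},$$
with $f_n$ evaluated at $(R,V,s)$. Let $\sigma^2=\lim\sigma_n^2$.

To describe the limit, let $\mathcal H$ be the Hilbert space of sequences $\mathsf h=(\mathsf h_j)_{j\ge0}$ of functions $\mathsf h_j(t_0,\dots,t_j)$, with inner product
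$$\langle\mathsf h,\mathsf h'\rangle=\sum_{j\ge0}c^j\int_{\mathbb R^{j+1}}\mathsf h_j\mathsf h'_j .$$
Write $\mathsf h^*$ for $\mathsf h$ with its arguments reversed. The space is suggested by expansions over chains of distinct observations, as in Kong and Valiant (2018), but our proofs use no such expansion.

Let $\mathbb G(\mathsf h)$ be jointly Gaussian centred $(k+3)\times(k+3)$ matrices, linear in $\mathsf h$, with $\mathbb G(\mathsf h)^\top=\mathbb G(\mathsf h^*)$. Entries with different unordered index pairs are independent, and
$$\operatorname{Cov}(\mathbb G_{il}(\mathsf h),\mathbb G_{il}(\mathsf h'))=\begin{cases}\langle\mathsf h,\mathsf h'\rangle,&i\ne l,\\ \langle\mathsf h,\mathsf h'+\mathsf h'^*\rangle,&i=l\ge1,\\ \langle\mathsf h,\mathsf h'+\mathsf h'^*\rangle-2\int\mathsf h_0\mathsf h'_0,&i=l=0.\end{cases}\tag{3.1}$$
With $\overline t=\max t_i$ and $\underline t=\min t_i$, we need the following elements of $\mathcal H$:
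$$\begin{aligned}(\pi_I)_j&=|I|^{-j-1}\,1\{t_0,\dots,t_j\in I\},\qquad\mathsf p=\int_0^\tau\pi_{[t-1,t]}\,dt,\\ \mathsf a_j&=1\{0\le t_0\le\tau,\ \ t_1,\dots,t_j\in[t_0-1,t_0]\},\\ \mathsf b_j&=1\{0\le\overline t\le\tau,\ \ \overline t-\underline t\le1\}+\Big(\frac c{1-c}-j\Big)\mathsf p_j .\end{aligned}$$
Finally, evaluate $f$ and its partial derivatives $f_1,f_2,f_3$ at $(R,V,s)$. Put $\phi=\sqrt Ve_1+fu$ and $C=(1-c)^{-1}\mathbf I-e_0e_0^\top$, and for symmetric $E$ put
$$\dot\phi(E)=-(\mathbf I-e_1e_1^\top)E\phi+\big(-f_1\sqrt V\,u^\top Ee_1+f_2VE_{11}-f_3\,u^\top Eu\big)u .$$

**Theorem 3.2.** *Under (A1) and (A2), with $T/n\to\tau\in(0,\infty)$,*
$$\sqrt T\begin{pmatrix}\bar r-\mu_n^*\\ \hat\sigma^2-\sigma_n^2\end{pmatrix}\xrightarrow{d}\frac1{\sqrt\tau}\begin{pmatrix}e_0^\top\mathbb G(\mathsf a)\phi+\sqrt s\,e_2^\top\dot\phi(\mathbb G(\mathsf p))\\ \phi^\top\mathbb G(\mathsf b)\phi+2f\,e_0^\top\mathbb G(\mathsf a)\phi+2\phi^\top C\dot\phi(\mathbb G(\mathsf p))\end{pmatrix}.$$
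*The convergence holds jointly for finitely many rules, with the same $\mathbb G$.*

The delta method then gives the limits of realized Sharpe ratios, utilities and their differences between rules. Two cases have short formulas.

**Corollary 3.2.** *Assume the conditions of Theorem 3.2.*

*(i) For the GMV portfolio, $\sqrt T(\hat\sigma^2/\sigma_n^2-1)\xrightarrow{d}N(0,2\Gamma(c,\tau))$, asymptotically independently of $\bar r$. Here*
$$\Gamma(c,\tau)=1+2\int_0^{1\wedge\tau}\Big(1-\frac h\tau\Big)\kappa(h)\,dh,\qquad\kappa(h)=\frac{ch\{c(1-c)+(1-c+c^2)h-ch^2\}}{(1-c+ch)^3}.$$
*For every $\tau$, we have $\Gamma(c,\tau)>1$ and $\Gamma(c,\tau)\to\infty$ as $c\to1$. Moreover,*
$$\Gamma(c,\infty):=\lim_{\tau\to\infty}\Gamma(c,\tau)=1+\frac{2(2-c)}{c^2}\Big\{(2-c)\log\frac1{1-c}-2c\Big\}.$$

*(ii) For constant $f$, which covers the GMV and EU portfolios, the asymptotic variance of $\sqrt T(\bar r-\mu_n^*)$ is*
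$$\sigma^2+2s\int_0^{1\wedge\tau}\Big(1-\frac h\tau\Big)\frac{f^2+(1-h)\{V+f^2(1+2s)\}}{1-c+ch}\,dh .$$

### 3.3 Interval estimation and tests

Independent normal returns would give the value $2$ in (i) and $\sigma^2$ in (ii). The usual autocorrelation corrections do not recover the difference.

**Theorem 3.3.** *Assume the conditions of Theorem 3.2. Let $\hat\gamma_j$ be the sample autocovariances of $r_t$, or of $(r_t-\bar r)^2$. For uniformly bounded weights $\omega_{nj}$ and $b_n=o(\sqrt n)$, the estimator $\hat\gamma_0+2\sum_{j=1}^{b_n}\omega_{nj}\hat\gamma_j$ converges in probability to $\sigma^2$, or to $2\sigma^4$, respectively.*

Consider the out-of-sample variance $\sigma_n^2=V/(1-p/n)$ of the GMV portfolio. The target is this deterministic quantity, not the random average of the conditional variances $\hat w_t^\top\Sigma\hat w_t$. By Corollary 3.2, a confidence interval of asymptotic level $1-\beta$ has the endpoints
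$$\hat\sigma^2\exp\Big\{\pm z_{1-\beta/2}\sqrt{2\Gamma(p/n,T/n)/T}\Big\},$$
where $z_{1-\beta/2}$ is the normal quantile. The table, computed from the limit formulas, shows the effect of omitting $\Gamma$.

| $c$ | $\Gamma(c,1)$ | $\Gamma(c,5)$ | $\Gamma(c,\infty)$ | Coverage of the usual 95% interval, $\tau=5$ |
|---|---|---|---|---|
| 0.2 | 1.05 | 1.13 | 1.15 | 93.5% |
| 0.5 | 1.20 | 1.42 | 1.48 | 90.0% |
| 0.9 | 2.36 | 2.86 | 2.99 | 75.3% |

A backtest is often compared with a fixed benchmark, such as the equally weighted portfolio.

**Corollary 3.3.** *Assume the conditions of Corollary 3.2(i). Let $w_0$ be nonrandom with $\mathbf 1^\top w_0=1$, let $V_0=w_0^\top\Sigma w_0$ have a finite limit, and let $\hat\sigma_0^2$ be the realized variance of $w_0$. With $\lambda=\int_0^{1\wedge\tau}(1-h/\tau)\,dh$,*
$$\sqrt T\Big(\log\frac{\hat\sigma^2}{\hat\sigma_0^2}-\log\frac{\sigma_n^2}{V_0}\Big)\xrightarrow{d}N\Big(0,\ 2\Gamma(c,\tau)+2-4\frac V{V_0}(1-c+c\lambda)\Big).$$

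Under the hypothesis $\sigma_n^2=V_0$, the ratio $V/V_0$ tends to $1-c$. The limit is then free of unknown parameters and yields a test of equal out-of-sample variance.

## 4 Summary

For independent normal returns and $p/n\to c\in(0,1)$, we have determined the joint limit distribution of estimated optimal portfolios over windows, and of the backtests that they generate. The dependence between windows follows from the single-sample covariance by a change of sample size. It affects backtest statistics at first order, although standard errors with $o(\sqrt n)$ lags do not detect it. We have not treated non-normal or dependent returns, the case $c\ge1$, or the finite-sample accuracy of the approximations.

## Appendix

**Proof of Theorem 2.1.** Let $Z=\sum_{i\in I}z_iz_i^\top$. Let $\bar\xi$ and $\Xi$ be the mean and the centred sum-of-squares matrix of the $\xi_i$, $i\in I$. Partitioning $Z$ after its first row, and after its $y$-block, gives
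$$Z^{-1}\binom{-\alpha}{x}=\binom{-\alpha/|I|-\bar\xi^\top\Xi^{-1}(x+\alpha\bar\xi)}{\Xi^{-1}(x+\alpha\bar\xi)},\tag{A.1}$$
$$(|I|-q)Z^{-1}\binom\beta0=\binom{\mathbf I}{-S_I^{-1}\sum_{i\in I}\nu_iy_i^\top}F\beta .\tag{A.2}$$
We have $\hat\Sigma^{-1}=(|I|-1)\Lambda^\top\Xi^{-1}\Lambda$ and $\Lambda\hat\mu=\Lambda\mu+\bar\xi$. Evaluating the bilinear form of $Z^{-1}$ on the columns of $D$ in both ways proves (i).

In (ii), $\hat w=\frac{|I|-q}{|I|-1}\hat\Sigma^{-1}(\alpha\hat\mu+\alpha'\mathbf 1)$ for some $\alpha'$. By (A.1), $\Lambda^{-\top}\hat w$ is the vector (A.2) without its zeroth coordinate, where $\beta=\alpha u+\alpha''e_1$ for some $\alpha''$. With $\phi=F\beta$, it follows that
$$\mathbf 1^\top\hat w=\frac{e_1^\top\phi}{\sqrt V},\qquad\mu^\top\hat w=\frac{R\,e_1^\top\phi}{\sqrt V}+\sqrt s\,e_2^\top\phi,\qquad\hat w^\top(x_t-\mu)=\phi^\top(d_{I,t}-e_0).$$
The constraint $\mathbf 1^\top\hat w=1$ determines $\alpha''$ and gives the stated $\phi$.

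For (iii), multiply each $z_t$ by an independent symmetric sign $\varepsilon_t$. This preserves $K_I$ and multiplies both $y_t$ and $d_{I,t}$ by $\varepsilon_t$. The vector $\varepsilon_tz_t$ consists of a sign and an independent standard normal vector. ∎

From now on, all dates are of order $n$, and all windows have size at least $(c+\delta)n$ for some fixed $\delta>0$. For random quantities, $O(\cdot)$ denotes a bound in every fixed $L^j$, for large $n$, uniform over such windows. The letter $\mathsf c$ denotes constants. We use two standard facts.

First, by Halko, Martinsson and Tropp (2011, Proposition A.3),
$$P(\|S_I^{-1}\|>x^2)\le\Big(\frac{e\sqrt{|I|}}{(|I|-q+1)x}\Big)^{|I|-q+1}.$$
Hence $\|S_I^{-1}\|=O(n^{-1})$.

Second, if $\zeta$ has independent standard normal or symmetric sign entries and $B$ is nonrandom, hypercontractivity gives
$$\|\zeta^\top B\zeta-\operatorname{tr}B\|_{L^j}\le\mathsf c_j\|B\|_F.\tag{A.3}$$

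**Lemma A.1.** *For $t\notin I\cup J$ and $m=|I\cap J|$,*
$$a_{I,t}^\top a_{J,t}=\frac{|I||J|}{|I||J|-qm}+O(n^{-1/2}).$$

**Proof.** The variable $|a_{I,t}|^2-1=\nu_t^\top S_I^{-1}\nu_t$ is a ratio of independent $\chi^2_q$ and $\chi^2_{|I|-q+1}$ variables. This proves the case $I=J$. Taking the conditional expectation also gives $\operatorname{tr}S_I^{-1}=q/(|I|-q)+O(n^{-1/2})$.

Let $\vartheta=\operatorname{tr}(S_I^{-1}S_J^{-1})=O(n^{-1})$. Deleting one date changes $\vartheta$ by $O(n^{-2})$, since the change in the matrix has rank at most two. For $i\in I$, we have $S_I^{-1}\nu_i=S_{I\setminus i}^{-1}\nu_i/|a_{I\setminus i,i}|^2$. Thus (A.3) yields
$$\nu_i^\top S_I^{-1}S_J^{-1}\nu_i=\Big(1-\frac q{|I|}\Big)\Big(1-\frac q{|J|}1\{i\in J\}\Big)\vartheta+O(n^{-3/2}).$$
Summed over $i\in I$, the left side equals $\operatorname{tr}S_J^{-1}$. Therefore
$$\Big(1-\frac q{|I|}\Big)\Big(|I|-\frac{qm}{|J|}\Big)\vartheta=\frac q{|J|-q}+O(n^{-1/2}).$$
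Summing over $i\in I\cap J$ now gives
$$\operatorname{tr}(S_I^{-1}S_{I\cap J}S_J^{-1})=\frac{qm}{|I||J|-qm}+O(n^{-1/2}).$$
It remains to apply (A.3) to $a_{I,t}^\top a_{J,t}=1+\nu_t^\top S_I^{-1}S_{I\cap J}S_J^{-1}\nu_t$. ∎

The vector $a_{I,t}$ lies in the range of $P_{I\cup t}$ and is orthogonal to the range of $P_I$. Hence
$$P_{I\cup t}-P_I=\frac{a_{I,t}a_{I,t}^\top}{|a_{I,t}|^2},\qquad P_{I\cup t}\,\delta_t=\frac{a_{I,t}}{|a_{I,t}|^2}.\tag{A.4}$$

Write $a_t=a_{W_t,t}$. We assign elements of $\mathcal H$, called kernels, to five types of matrices. All sums run over $t=1,\dots,T$.

| Matrix | Kernel |
|---|---|
| $nP_{I_n}/\operatorname{tr}P_{I_n}$, for windows of consecutive dates with $I_n/n\to I$ | $\pi_I$ |
| $\mathsf P=\sum P_{W_t}/(n-q)$ | $\mathsf p$ |
| $\mathsf A=\sum\delta_ta_t^\top$ | $\mathsf a$ |
| $\mathsf E=\sum\delta_t\delta_t^\top$ | $\mathsf e=(1_{[0,\tau]},0,0,\dots)$ |
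| $\mathsf B=\sum a_ta_t^\top=\mathsf A^\top\mathsf A$ | $\mathsf b$ |

**Lemma A.2.** *Jointly for finitely many of these matrices $B$, with kernels $\mathsf h$,*
$$n^{-1/2}\{Y^\top BY-(\operatorname{tr}B)\mathbf I\}\xrightarrow{d}\mathbb G(\mathsf h).$$

**Proof.** By Theorem 2.1(iii), we may take the zeroth column of $Y$ to consist of signs. Steps 1–3 treat the first four types, and Steps 4–5 add $\mathsf B$.

*Step 1: traces.* Lemma A.1 and (A.4) give $(P_I)_{tt}=1-q/|I|+O(n^{-1/2})$ for $t\in I$. They also give
$$\operatorname{tr}(P_IP_J)=\frac{m(|I|-q)(|J|-q)}{|I||J|-qm}+O(\sqrt n),$$
$$\operatorname{tr}(\mathsf AP_I)=\sum_{t\in I,\,1\le t\le T}\frac{n(|I|-q)}{n|I|-q|I\cap W_t|}+O(\sqrt n).$$
Furthermore, $n^{-1}\operatorname{tr}(\mathsf A\mathsf A^\top)\to\tau/(1-c)$. The matrix $\mathsf A$ is triangular with diagonal part $\mathsf E$, so $\operatorname{tr}\mathsf A^2=T$.

In $\mathcal H$, summing geometric series gives
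$$\langle\pi_I,\pi_J\rangle=\frac{|I\cap J|}{|I||J|-c|I\cap J|},\qquad\langle\pi_I,\mathsf a\rangle=\int_{I\cap[0,\tau]}\frac{dt}{|I|-c\,|I\cap[t-1,t]|},\tag{A.5}$$
as well as $\langle\mathsf a,\mathsf a\rangle=\tau/(1-c)$ and $\langle\mathsf a,\mathsf a^*\rangle=\tau$. Compare the two lists, averaging over windows in the case of $\mathsf P$. For any two of the matrices we obtain, in probability,
$$\frac{\operatorname{tr}(BB'^\top)}n\to\langle\mathsf h,\mathsf h'\rangle,\qquad\frac{\operatorname{tr}(BB')}n\to\langle\mathsf h,\mathsf h'^*\rangle,\qquad\frac{\sum_tB_{tt}B'_{tt}}n\to\int\mathsf h_0\mathsf h_0' .$$
Thus the covariances conditional on the $\nu_t$ converge to (3.1). The last case of (3.1) arises because squared signs are constant.

*Step 2: operator norms.* Suppose that $I$ and the support of a random vector $x$ precede $t$, and that $x$ depends only on the $\nu_i$ with $i<t$. Then $a_{I,t}^\top x=-\nu_t^\top S_I^{-1}\sum_{i\in I}x_i\nu_i$, so
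$$E[(a_{I,t}^\top x)^2\mid\nu_i,\ i<t]\le\|S_I^{-1}\|\,|x|^2.\tag{A.6}$$
Hence $E(a_t^\top a_{t'})^2\le\mathsf c/n$ for $t'<t$. It follows that $E\|\mathsf A^\top\mathsf A\|_F^2\le\mathsf cn$ and $\|\mathsf A\|=O_P(n^{1/4})$. The other three types have bounded operator norm.

*Step 3: normality.* Condition on the $\nu_t$. A linear combination of the entries under study equals $n^{-1/2}(\zeta^\top\mathcal M\zeta-\operatorname{tr}\mathcal M)$, where $\zeta$ lists the entries of $Y$. The symmetric matrix $\mathcal M$ satisfies $\|\mathcal M\|_F^2=O_P(n)$ and $\|\mathcal M\|=o_P(\sqrt n)$.

The diagonal entries belonging to signs cancel and can be deleted. The form is then affine in each sign. Replace the signs by normal variables one at a time, as in Rotar' (1979). The expectation of a test function with bounded third derivative changes by at most $\mathsf cn^{-3/2}\|\mathcal M\|\|\mathcal M\|_F^2=o_P(1)$. For normal variables, diagonalization and Lyapunov's theorem give the normal limit.

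*Step 4: approximation of $\mathsf B$.* Fix a large integer $N_0$ and put $\epsilon=\tau/N_0$. Let $T_i=\lfloor iT/N_0\rfloor$ and $T_i^-=T_{i-1}-n-\bar\ell_n$. For $T_{i-1}<t\le T_i$, let
$$\tilde W_t=(T_i^-,t-1]\supseteq W_t,\qquad\tilde a_t=a_{\tilde W_t,t}.$$
Within each block these windows expand, so (A.4) telescopes:
$$\mathsf B^\epsilon:=\frac1{1-c}\sum_t\frac{\tilde a_t\tilde a_t^\top}{|\tilde a_t|^2}=\frac1{1-c}\sum_{i=1}^{N_0}\big(P_{(T_i^-,T_i]}-P_{(T_i^-,T_{i-1}]}\big).$$

The vector $\Delta_t=a_t-\tilde a_t$ lies in the range of $P_{\tilde W_t}$ and is therefore orthogonal to $\tilde a_t$. By Lemma A.1, $|\Delta_t|^2=|a_t|^2-|\tilde a_t|^2=O(\epsilon)$, with constants free of $\epsilon$. Applying (A.6) to $x=\Delta_{t'}$ gives $E(\Delta_t^\top\Delta_{t'})^2\le\mathsf c\epsilon/n$ for $t'<t$. By the Cauchy–Schwarz inequality,
$$E\Big\|\sum_t\Delta_ta_t^\top\Big\|_F^2=\sum_{t,t'}E(\Delta_t^\top\Delta_{t'})(a_t^\top a_{t'})\le\mathsf c\sqrt\epsilon\,n .$$
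The same bound holds with $\tilde a_t$ in place of $a_t$. Therefore $E\|\mathsf B-\sum\tilde a_t\tilde a_t^\top\|_F^2\le\mathsf c\sqrt\epsilon\,n$.

Next, $\sum\tilde a_t\tilde a_t^\top-\mathsf B^\epsilon=\sum\lambda_t\tilde a_t\tilde a_t^\top$, where $\max|\lambda_t|\le\mathsf c\epsilon+o_P(1)$ by Lemma A.1 and a union bound. The squared Frobenius norm of this matrix is at most $\max\lambda_t^2\sum_{t,t'}(\tilde a_t^\top\tilde a_{t'})^2$. The last sum has expectation at most $\mathsf cn$ by (A.6). Hence, for every $\eta>0$,
$$\lim_{\epsilon\to0}\limsup_nP(\|\mathsf B-\mathsf B^\epsilon\|_F>\eta\sqrt n)=0.\tag{A.7}$$

*Step 5: the kernel of $\mathsf B$.* Put $\chi_I=(|I|-c)\pi_I$ and $\tau_i=i\epsilon$. Steps 1–3 apply to $\mathsf B^\epsilon$, whose kernel is
$$\mathsf b^\epsilon=\frac1{1-c}\sum_i\big(\chi_{[\tau_{i-1}-1,\tau_i]}-\chi_{[\tau_{i-1}-1,\tau_{i-1}]}\big).\tag{A.8}$$
The $j$th component of the $i$th bracket is
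$$(1-c)\,1\{\underline t\ge\tau_{i-1}-1,\ \tau_{i-1}<\overline t\le\tau_i\}+\Big(\frac{1+\epsilon-c}{(1+\epsilon)^{j+1}}-(1-c)\Big)1\{\tau_{i-1}-1\le\underline t\le\overline t\le\tau_i\}.$$
The second coefficient is $\epsilon\{c-j(1-c)\}+o(\epsilon)$. Thus $\mathsf b_j^\epsilon\to\mathsf b_j$ almost everywhere. Also $|\mathsf b_j^\epsilon|\le\mathsf c(j+1)$, and for $\epsilon\le\epsilon_0$ the supports lie in one set of measure at most $\mathsf c(j+1)(1+\epsilon_0)^j$. Choose $\epsilon_0$ with $c(1+\epsilon_0)<1$. Dominated convergence then gives $\mathsf b^\epsilon\to\mathsf b$ in $\mathcal H$. By (A.3) and (A.7), we may let $\epsilon\to0$ after $n\to\infty$. ∎

**Proof of Theorem 3.1 and Corollary 3.1.** By Lemma A.2, the finite-dimensional distributions of $\sqrt n(K_{I_n}-\mathbf I)$ converge to those of $\mathbb G(\pi_I)$. For windows $I\subset J$, we have $P_IP_J=P_I$, so
$$\Big\|\frac{P_I}{|I|-q}-\frac{P_J}{|J|-q}\Big\|_F^2=\frac1{|I|-q}-\frac1{|J|-q}.$$
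The matrix on the left has trace zero. If the endpoints of two windows differ by at most $l$ dates, compare each window with the smallest interval containing both. Theorem 2.1(iii) and (A.3) give
$$E\|\sqrt n(K_I-K_J)\|^6\le\mathsf c(l/n)^3 .$$
As $3>2$, the Kolmogorov–Chentsov criterion gives tightness of the interpolated two-parameter field. The interpolation error vanishes, since its maximum has sixth moment $O(n^2n^{-3})$.

Because $D^\top D=H+E_{22}$, Theorem 2.1(i) yields, uniformly,
$$\hat H_{I;c}-H=-D^\top(K_I-\mathbf I)D+O_P(n^{-1}).$$
The $i$th component of $X_I$ is therefore $-\operatorname{tr}(D\dot\Psi_iD^\top\mathbb G(\pi_I))$. By (3.1) and (A.5), the $(i,l)$ entry of the covariance is
$$\frac2{N-c}\operatorname{tr}\{\dot\Psi_i(H+E_{22})\dot\Psi_l(H+E_{22})\}-\frac2N(\dot\Psi_i)_{22}(\dot\Psi_l)_{22}=\frac{\Omega(c/N)_{il}}{N-c}.$$
In the corollary, $\Omega$ is constant and $N=1/(1-h)$. ∎

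**Proof of Theorem 3.2.** Write $K_t=K_{W_t}$ and $\tilde d_t=d_{W_t,t}-e_0$. Let $\phi_t$ be the vector of Theorem 2.1(ii) for $\hat w_t$. Define $\phi^\circ$ and $C^\circ$ like $\phi$ and $C$, but with $f_n$, $c_n$ and the parameter values at stage $n$. Then $\sigma_n^2=\phi^{\circ\top}C^\circ\phi^\circ$. With $\eta_t=\phi_t-\phi^\circ$,
$$r_t-\mu_n^*=\sqrt s\,e_2^\top\eta_t+\phi_t^\top\tilde d_t.\tag{A.9}$$

The preceding proof shows that $\max_t\|K_t-\mathbf I\|=O_P(n^{-1/2})$. Put $F=K_t^{-1}$. By Theorem 2.1(i), up to uniform errors $O_P(n^{-1})$,
$$\hat R=R+\sqrt V\,\frac{u^\top Fe_1}{F_{11}},\qquad\hat V_c=\frac V{F_{11}},\qquad\hat s_c=u^\top Fu-\frac{(u^\top Fe_1)^2}{F_{11}}-1 .$$
Differentiating these expressions and that of Theorem 2.1(ii) at $K_t=\mathbf I$ gives, uniformly in $t$,
$$\eta_t=\dot\phi(K_t-\mathbf I)+o_P(n^{-1/2}).\tag{A.10}$$

Given the past, $\tilde d_t$ is centred normal with covariance matrix
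$$C_t=\mathbf I-e_0e_0^\top+\sum_{i,l\in W_t}(\nu_i^\top S_{W_t}^{-2}\nu_l)\,y_iy_l^\top .$$
The sum is invariant under the sign changes used for Theorem 2.1(iii). It is a quadratic form in $Y$ whose matrix has trace $\operatorname{tr}S_{W_t}^{-1}$ and squared Frobenius norm $\operatorname{tr}S_{W_t}^{-2}=O(n^{-1})$. By (A.3), $C_t=C^\circ+O(n^{-1/2})$.

The vector $\eta_t$ is known at date $t-1$. Replace it by zero whenever $|\eta_t|>\mathsf cn^{-1/2}$. For large $\mathsf c$, this changes nothing on an event of probability arbitrarily close to one. The sums
$$\sum\eta_t^\top\tilde d_t,\qquad\sum(e_2^\top\eta_t)\,\phi_t^\top\tilde d_t,\qquad\sum\eta_t^\top(\tilde d_t\tilde d_t^\top-C_t)\phi^\circ$$
are then martingales with bounded variance. The sum $\sum\eta_t^\top(C_t-C^\circ)\phi^\circ$ and the sums quadratic in $\eta_t$ are $O_P(1)$. From (A.9) we get
$$\begin{aligned}T(\bar r-\mu_n^*)&=\phi^{\circ\top}\sum\tilde d_t+\sqrt s\,e_2^\top\sum\eta_t+O_P(1),\\ T(\hat\sigma^2-\sigma_n^2)&=\phi^{\circ\top}\sum(\tilde d_t\tilde d_t^\top-C^\circ)\,\phi^\circ+2\phi^{\circ\top}C^\circ\sum\eta_t+O_P(1).\end{aligned}$$
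The second line uses $T(\bar r-\mu_n^*)^2=O_P(1)$, which follows from the first. The sums are expressed by
$$\sum(K_t-\mathbf I)=Y^\top\mathsf PY-T\mathbf I,\qquad\sum\tilde d_t^\top=e_0^\top(Y^\top\mathsf AY-T\mathbf I),$$
$$\sum(\tilde d_t\tilde d_t^\top-C^\circ)=Y^\top\mathsf BY-\frac T{1-c_n}\mathbf I-e_0\sum\tilde d_t^\top-\sum\tilde d_t\,e_0^\top .$$

We have $\operatorname{tr}\mathsf P=\operatorname{tr}\mathsf A=T$, so only the centring of $\mathsf B$ remains to be checked. The martingale $\sum(|a_t|^2-1-\operatorname{tr}S_{W_t}^{-1})$ has bounded variance. The inverse Wishart moments are
$$E\operatorname{tr}S_{W_t}^{-1}=\frac q{n-q-1},\qquad\operatorname{Var}\operatorname{tr}S_{W_t}^{-1}=\frac{2q(n-1)}{(n-q)(n-q-1)^2(n-q-3)} .$$
Thus $\operatorname{tr}\mathsf B=T/(1-c_n)+O_P(1)$. The theorem follows from Lemma A.2, (A.10) and $e_0^\top\phi=-f$. ∎

**Proof of Corollary 3.2.** For $f=0$, the two limits in Theorem 3.2 are
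$$\sqrt{V/\tau}\,\{\mathbb G_{01}(\mathsf a)-\sqrt s\,\mathbb G_{21}(\mathsf p)\}\qquad\text{and}\qquad V\mathbb G_{11}(\mathsf b)/\sqrt\tau .$$
They are independent, and (i) holds with $\Gamma=(1-c)^2\|\mathsf b\|^2/\tau$.

We compute this norm from (A.8). For intervals with lengths $l_1,l_2$ and overlap $m$,
$$\langle\chi_I,\chi_J\rangle=\Theta(l_1,l_2,m):=\frac{m(l_1-c)(l_2-c)}{l_1l_2-cm}.$$
Each bracket in (A.8) therefore has squared norm $\epsilon$. The inner product of two distinct brackets at distance $h$ is the mixed difference of $\Theta(1+x,1+y,(1+x-h)_+)$ over $[0,\epsilon]^2$. Now
$$\frac{\partial\Theta}{\partial l_2}=\frac{cm(l_1-c)(l_1-m)}{(l_1l_2-cm)^2}.$$
So the mixed derivative in $(x,y)$ exists almost everywhere and is bounded. At $x=y=0$, it vanishes for $h>1$, and for $h<1$ it equals
$$ch\Big\{\frac{2-c-h}{(1-c+ch)^2}-\frac{2(1-h)(1-c)^2}{(1-c+ch)^3}\Big\}=\kappa(h).$$
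Letting $\epsilon\to0$ gives $(1-c)^2\|\mathsf b\|^2=\tau+2\int_0^{1\wedge\tau}(\tau-h)\kappa(h)\,dh$.

The quadratic factor in $\kappa$ is concave and positive at $0$ and $1$, so $\kappa>0$ on $(0,1)$. As $c\to1$, we have $\kappa(h)\to(1-h)/h$, and Fatou's lemma gives $\Gamma\to\infty$. With $\bar c=1-c$ and $x=\bar c+ch$,
$$\int_0^1\kappa=\frac1{c^2}\int_{\bar c}^1\Big(-1+\frac{(1+\bar c)^2}x-\frac{\bar c(1+3\bar c+\bar c^2)}{x^2}+\frac{2\bar c^3}{x^3}\Big)dx,$$
which yields $\Gamma(c,\infty)$.

For constant $f$, the first limit in Theorem 3.2, multiplied by $\sqrt\tau$, is
$$-f\mathbb G_{00}(\mathsf a)+\sqrt V\mathbb G_{01}(\mathsf a)+f\sqrt s\,\mathbb G_{02}(\mathsf a+\mathsf p)-\sqrt{sV}\,\mathbb G_{12}(\mathsf p)-fs\,\mathbb G_{22}(\mathsf p).$$
These five terms are independent. Their total variance is
$$\tau\sigma^2+2f^2s\langle\mathsf a,\mathsf p\rangle+s\{V+f^2(1+2s)\}\|\mathsf p\|^2 .$$
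Integrating (A.5) over the windows gives (ii). ∎

**Proof of Theorem 3.3.** The variables $\zeta_t=\phi^{\circ\top}\tilde d_t/(\phi^{\circ\top}C_t\phi^\circ)^{1/2}$ are standard normal given the past, and hence independent. By (A.9) and the bounds on $\eta_t$ and $C_t$,
$$T^{-1}\sum(r_t-\mu_n^*-\sigma_n\zeta_t)^4=O_P(n^{-2}).$$
After centring at their sample means, the two series thus differ from $\sigma_n\zeta_t$ and $\sigma_n^2(\zeta_t^2-1)$ by $O_P(n^{-1/2})$ in root mean square. By the Cauchy–Schwarz inequality, substituting the latter series changes the autocovariances by $O_P(n^{-1/2})$, uniformly in the lag. For these independent series, each autocovariance at a nonzero lag has $L^1$ norm $O(n^{-1/2})$. A sum of $o(\sqrt n)$ such terms is negligible, and $\hat\gamma_0$ has the stated limit. ∎

**Proof of Corollary 3.3.** Take $q=p-3$. Choose $\Lambda$ as before on $\mathbf 1$ and $\mu$, and such that $\Lambda\Sigma w_0$ is supported on the first three coordinates. The proof of Theorem 3.2 is unaffected by this choice. Then $w_0^\top(x_t-\mu)=\beta^\top y_t$, where $\beta_0=0$, $\beta_1=\sqrt V$ and $|\beta|^2=V_0$.

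Along any subsequence on which $\beta$ converges, Lemma A.2 gives the limit
$$\tau^{-1/2}\{(1-c)\mathbb G_{11}(\mathsf b)-\beta^\top\mathbb G(\mathsf e)\beta/V_0\}.$$
The two terms have variances $2\Gamma$ and $2$, and their covariance is $2(1-c)(V/V_0)\langle\mathsf b,\mathsf e\rangle/\tau$. Since $\langle\mathsf b,\mathsf e\rangle=\tau+c\tau\lambda/(1-c)$, the limit is the stated one for every such subsequence. ∎
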